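# Finite-Sample Error Control and the Sharp Discovery Boundary for Sequential Mediation Pathways

Claude

*Autonomous unpublished manuscript*

## Abstract

An exposure can reach an outcome through $K$ causally ordered mediators along $2^K-1$ pathways. Each has a composite null hypothesis, and their test statistics are dependent. We show that the causal order itself supplies the independence needed to learn the composition of these nulls without splitting the data. This yields a polynomial-time procedure that controls the familywise error rate or the false discovery rate over pathways, in finite samples and at every parameter value of the linear normal mediator model. The outcome may be normal, or discrete with an unknown monotone link. The procedure satisfies an oracle inequality relative to rules that know the null composition. For normal outcomes and weak signals, matching lower bounds give the sharp signal strength at which pathways of any fixed length can be discovered. Bonferroni correction of single-pathway tests cannot reach this boundary, however well those tests are calibrated.

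## 1 Introduction

Life-course studies record an early exposure, a sequence of intermediate measurements, and a late outcome. The investigator wants to know which routes through the sequence carry the effect. Kundu, Chen and Song (2026) study this setting of sequential causally ordered mediators (SCOMs). Following Zhou (2022), they decompose the indirect effect into $K$ composite pathways. For linear, probit, rare-outcome logistic and log-linear outcomes, they reduce the absence of each pathway to a product of two coefficients being zero. They test one such hypothesis at a time by the data-splitting method of Roy et al. (2024).

Classical tests of a product are conservative when several factors vanish. For a single hypothesis, remedies include those of Miles and Chambaz (2021) and He, Song and Xu (2024). With many hypotheses, one can also learn how often each type of null occurs. Dai et al. (2022), Liu et al. (2022) and Liu and Lin (2026) pursue this idea, and Djordjilović et al. (2022) and Xu and Chan (2026) use screening. Their guarantees are mainly asymptotic.

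The closest finite-sample ideas are the cross-selection of Bogomolov and Heller (2018), applied to mediation by Sampson et al. (2018), and AdaFilter (Wang et al., 2022). These rely on independence between the statistics for the different factors, which fails across sequential pathways. They also treat hypotheses that have no factor in common. On graphs, Shi and Li (2022) test whether a mediator lies on some pathway, using sample splitting and asymptotic calibration. Arias-Castro et al. (2008) detect a path against a null of pure noise. Kundu et al. (2026) point out that the methods based on null proportions do not accommodate ordered mediators.

We close this gap with three results.

1. **Validity.** An edge may be weighted by evidence from everything upstream and downstream of it, using the same sample. Error rates over all pathways remain controlled in finite samples (Theorems 1 and 2). To our knowledge, this is the first such guarantee for a procedure that adapts to the null composition of sequential pathways.
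2. **Adaptation.** Explicit weights compete, at every parameter value, with any threshold rule chosen with knowledge of the null composition (Theorem 3).
3. **Optimality.** Let $N_I$ count the pathways of a given length whose zero edges occupy the positions $I$. Roughly, a pathway with standardized coefficients $\mu_h$ is discovered under familywise control when
$$\sum_{h\in I}\mu_h^2>2\log N_I\quad\text{for every nonempty } I.$$
The constant 2 cannot be improved (Theorem 4 and Corollary 2). Theorem 5 gives a complete phase diagram that also covers the false discovery rate.

Section 2 formulates the problem. Sections 3 and 4 treat continuous and discrete outcomes. Sections 5 and 6 give the upper and lower bounds, Section 7 applies them, and Section 8 concludes. Proofs are in the Supplementary Materials.

## 2 Formulation

### 2.1 Setup

Write $X_0=S$ for the exposure, $X_k=M_k$ for the mediators, and $X_{K+1}=Y$ for the outcome. Each is a vector over $n$ subjects, and $K\ge2$. We condition on $S$ and on an $n\times q$ covariate matrix $W$. Assume that $(W,S)$ has full column rank and $n\ge q+K+2$. The mediators follow the model of Kundu et al. (2026),
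$$X_j=W\omega_j+\sum_{i<j}b_{ij}X_i+\sigma_j\epsilon_j,\qquad 1\le j\le K,\tag{1}$$
with $\sigma_j>0$ and independent $\epsilon_j\sim\mathcal N(0,I_n)$. The outcome depends on $U=W\omega_Y+\gamma_SS+\sum_k\beta_kM_k$ in one of two ways.

- **(C)** $Y=U+\sigma_{K+1}\epsilon_{K+1}$, with $\sigma_{K+1}>0$ and a further independent standard normal error.
- **(D)** $Y=g(U,\zeta)$ coordinatewise. Here $\zeta$ is independent of the mediator errors, and the unknown function $g$ is nondecreasing in its first argument with values in $\{0,\dots,n\}$.

Model (D) contains the probit model and the logistic model at any prevalence. By the quantile transform, it also contains Poisson and negative binomial regression once counts are truncated at $n$.

Put $\alpha_k=b_{0k}$, $\eta_k=\beta_k+\sum_{k<j\le K}b_{kj}\eta_j$ and $\widetilde M_k=M_k-\sum_{1\le i<k}b_{ik}M_i$. Comparing coefficients gives
$$\widetilde M_k=W\omega_k+\alpha_kS+\sigma_k\epsilon_k,\qquad U=W\omega_Y+\gamma_SS+\sum_k\eta_k\widetilde M_k.\tag{2}$$

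### 2.2 Pathways and their null composition

We consider two families of edges $\mathcal E$ on $\{0,\dots,K+1\}$, with coefficients $\theta_e$.

- The **composite family** has edges $(0,k)$ and $(k,K+1)$, with coefficients $\alpha_k$ and $\eta_k$.
- The **elementary family** has all edges $(i,j)$ with $i<j$, except $(0,K+1)$. The coefficient is $b_{ij}$ if $j\le K$, and $\beta_i$ if $j=K+1$.

A *pathway* is a directed path from $0$ to $K+1$ in $\mathcal E$. Its *zero set* consists of its edges with $\theta_e=0$. It is *active* if this set is empty, and *null* otherwise.

The composite family gives the $K$ hypotheses $\alpha_k\eta_k=0$ of Kundu et al. (2026). The elementary family gives all $2^K-1$ individual routes. Their causal interpretation uses the structural equations, since they are generally not identified nonparametrically (Avin et al., 2005).

Fix a length $\ell\ge2$. A pathway $(e_1,\dots,e_\ell)$ has *type* $I=\{h:\theta_{e_h}=0\}$. Let $N_I$ be the number of pathways of length $\ell$ and type $I$. These $2^\ell$ unknown counts are the *null composition*.

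A procedure reports a set of pathways. Its familywise error rate (FWER) is the probability of reporting a null pathway. Its false discovery proportion (FDP) is the fraction of reported pathways that are null, with $0/0=0$. The false discovery rate (FDR) is the mean of the FDP.

Throughout, $\psi\in(0,1)$ is the nominal level, $m=|\mathcal E|$, $H=\sum_{k=1}^m1/k$, and $\bar\Phi$ is the standard normal survival function.

## 3 Methodology for Continuous Outcomes

### 3.1 Edge statistics

For $e=(i,j)$, let $c=i$ if $e$ is an outcome edge of the composite family, and $c=j-1$ otherwise. Regress $X_j$ on $(W,X_0,\dots,X_c)$ by least squares. Let $T_e^\circ$ be the usual $t$-statistic of $X_i$, on $d_e=n-q-c-1$ degrees of freedom. Set $T_e^\circ=0$ if the fit is perfect. Define
$$T_e=|T_e^\circ|\,(\chi_e/d_e)^{1/2},$$
where $\chi_e$ is the lower $\psi/(4m^2)$ quantile of $\chi^2_{d_e}$.

These statistics can be dependent even when their coefficients vanish. For example, suppose $\eta_1=\alpha_2=0$ and $\alpha_1\eta_2\ne0$. Then $\widehat\eta_1$ and $\widehat\alpha_2$ both contain $\langle\epsilon_1,\epsilon_2\rangle$ at first order.

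One form of independence survives. Let $\mathcal T_i^-$ collect the statistics of edges ending at or before $i$. Let $\mathcal T_j^+$ collect those of edges starting at or after $j$.

**Lemma 1.** *Assume (C) or (D). On a possibly enlarged probability space, there are standard normal variables $Z_e$, one for each zero edge, and an event $\Omega$ with $P(\Omega^c)\le\psi/(4m)$, such that:*

1. *$T_e\le|Z_e|$ on $\Omega$ for every zero edge;*
2. *the variables $Z_e$ on any one pathway are mutually independent;*
3. *$Z_{(i,j)}$ is independent of $(\mathcal T_i^-,\mathcal T_j^+)$ if (C) holds or $j=K+1$.*

### 3.2 Forward–backward selection

Call nonnegative weights $u_0,\dots,u_K$ and $v_1,\dots,v_{K+1}$ *ordered* if $u_i$ is a function of $\mathcal T_i^-$, $v_j$ is a function of $\mathcal T_j^+$, and always
$$\sum_iu_i\le1,\qquad\sum_jv_j\le1.$$
Under (C), set $p_e=2\bar\Phi(T_e)$ and $\psi_0=3\psi/4$. Define
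$$\widehat{\mathcal E}(x)=\{e=(i,j)\in\mathcal E:\ p_e\le x\psi_0u_iv_j\}.$$

- The **FWER version** reports every pathway contained in $\widehat{\mathcal E}(1)$.
- The **FDR version** finds the largest $R\ge0$ such that $\widehat{\mathcal E}(R/H)$ contains $R$ edge-disjoint pathways, and reports any $R$ such pathways.

The first output is stored as a graph. The second takes at most $K+1$ maximum-flow computations and is a graph analogue of the procedure of Benjamini and Yekutieli (2001). Composite pathways are automatically edge-disjoint.

**Theorem 1.** *Under (C), for any ordered weights and every parameter value, the two versions have FWER and FDR at most $\psi$, respectively.*

## 4 Methodology for Discrete Outcomes

Under (D), linear adjustment no longer removes the upstream variables from $Y$. Part 3 of Lemma 1 can therefore fail for edges into mediators. However, only polylogarithmically many mediators can make it fail appreciably, whatever the coefficients and the link.

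We keep the same least squares statistics and set
$$p_e=2\bar\Phi\{(T_e-1)_+\},\qquad\psi_0=\frac{\psi}{16\{1+\log(4m/\psi)\log(4n^2/\psi)\}}.\tag{3}$$

**Theorem 2.** *Under (D) with the choices (3), for any ordered weights, every parameter value and every $g$, the two versions have FWER and FDR at most $\psi$, respectively.*

## 5 Adaptation to the Null Composition

### 5.1 Choice of weights

A node should receive a large forward weight if few nodes are linked to the exposure by equally good evidence.

Let $A=\lceil2(\log m)^{1/2}\rceil$ and fix $L\ge2$. Let $\mathcal A$ be the set of words of length $0,\dots,L-1$ in the letters $\{0,\dots,A\}$. A directed path *meets* a word $a$ if it has the same length and its $h$th edge satisfies $T_e\ge a_h$ for each $h$.

Let $F(a)$ be the set of nodes $i\le K$ reached from $0$ by a path meeting $a$. Let $B(a)$ be the set of nodes $j\ge1$ from which a path meeting $a$ reaches $K+1$. For the empty word, these sets are $\{0\}$ and $\{K+1\}$. Define
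$$u_i=\frac1{|\mathcal A|H}\sum_{a:\,i\in F(a)}\frac1{|F(a)\cap[0,i]|},\qquad v_j=\frac1{|\mathcal A|H}\sum_{a:\,j\in B(a)}\frac1{|B(a)\cap[j,K+1]|}.\tag{4}$$

The counts look in one direction only, as in online testing (Foster and Stine, 2008). Each word contributes a harmonic sum of at most $H$, so the weights are ordered. Extending words one letter at a time computes them in $O(|\mathcal A|m)$ operations, and $|\mathcal A|\le(A+2)^{L-1}$.

### 5.2 An oracle inequality

For $t\in(0,1]^\ell$, define
$$V(t)=\sum_{I\ne\emptyset}N_I\prod_{h\in I}t_h+N_\emptyset\max_ht_h.$$
The sum bounds the expected number of null pathways selected by comparing exact edge $p$-values, independent along each pathway, with $t_1,\dots,t_\ell$. For $\ell=2$ and $t_1=t_2$, it is the quantity estimated by Dai et al. (2022).

Say that a pathway of length $\ell$ *passes* $t$ if $T_{e_h}\ge1+\{2\log(1/t_h)\}^{1/2}$ for every $h$.

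**Theorem 3.** *Assume (C) or (D), use the weights (4), and put $\Lambda=L|\mathcal A|^2H^3/\psi_0$. For every parameter value, $2\le\ell\le L$, $t\in(0,1]^\ell$ and $s\ge1$,*
$$P\{\text{every pathway that passes }t\text{ lies in }\widehat{\mathcal E}(s/H)\}\ge1-\frac2m-\frac{\Lambda V(t)}s.$$

The vector $t$ may depend on the true parameter. The procedure does not use it.

In asymptotic statements, $K\to\infty$, $\ell$ is fixed, $L=2+\lfloor(\log K)^{1/2}\rfloor$, and $\log(1/\psi)=o(\log K)$. Under (D), we also assume $\log n=K^{o(1)}$. Then $\Lambda=K^{o(1)}$.

A collection of pathways has *strength* $r\in(0,\infty)^\ell$ if, for every $\delta>0$ and every $h$, we have $P\{T_{e_h}^2\ge2(r_h-\delta)\log K\}\to1$ uniformly over the collection.

**Corollary 1.** *Suppose that $N_I\le K^{\nu_I+o(1)}$ for $I\ne\emptyset$ and $N_\emptyset\le K^{\kappa+o(1)}$. Suppose that $s=K^{\kappa+o(1)}$ edge-disjoint active pathways have strength $r$, where*
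$$\sum_{h\in I}r_h>\nu_I-\kappa\quad\text{for every nonempty }I\subseteq\{1,\dots,\ell\}.\tag{5}$$
*Then the FDR version reports at least $\{1-\psi-o(1)\}s$ active pathways in expectation. If $\kappa=0$, the FWER version reports each of these $s$ pathways with probability tending to one.*

## 6 Optimality

In Sections 6 and 7 we assume (C). Let $D_0=S$. For $1\le i\le K$, let $D_i=M_i$ in the elementary family and $D_i=\widetilde M_i$ in the composite family.

To *switch on* a zero edge $e=(i,j)$ is to give $\theta_e$ a nonzero value while keeping the other parameters fixed. In the composite family, we parametrize by $\eta$ in place of $\beta$. By (1) and (2), this adds $\theta_eD_i$ to the equation for $X_j$ and changes no other equation. For a set $z$ of edges on one pathway, put
$$J(z)=\sum_{e=(i,j)\in z}\theta_e^2\|D_i\|^2/\sigma_j^2.$$

### 6.1 A lower bound on any background

Fix any parameter value, called the *background*, and define zero sets with respect to it. Attach prescribed nonzero coefficients to each zero set.

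Draw pairwise disjoint nonempty zero sets $z_1,\dots,z_s$ at random. Suppose that, given the others, each takes any one value with probability at most $1/(Ns)$, where $N>1$. Generate the data with these sets switched on. Let $\bar N$ be the expected number of active pathways, of all lengths.

**Theorem 4.** *Let a possibly randomized procedure have FDR at most $\psi$ at each resulting parameter value. For each $k\le s$ and $\delta\in(0,1)$, the probability that it reports a pathway with zero set $z_k$ is at most*
$$\psi+(1+\bar N/s)N^{-\delta/4}+N^{-\delta^2/16}+P\{J(z_k)>2(1-\delta)\log N\}.$$

FWER control implies FDR control, so the bound covers both. The reported pathways need not be edge-disjoint.

A test of a single pathway faces a stronger restriction, because it is limited by the weakest edge.

**Proposition 1.** *Let a test of one pathway have size at most $1/N<1$ over its composite null. For each edge $e$ of that pathway and each $\delta\in(0,1)$, its power is at most $2N^{-\delta^2/16}+P\{J(\{e\})>2(1-\delta)\log N\}$.*

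### 6.2 Matching the bounds

Put $\sigma_0=\|S\|/\sqrt n$ and $\mu_e=\sqrt n\,|\theta_e|\sigma_i/\sigma_j$. The *weak-signal regime* is
$$q=0,\qquad K=o(n),\qquad\sum_{e\in\mathcal E}\mu_e^2=o(n).\tag{6}$$
In the composite family, (6) places no restriction on the coefficients between mediators.

**Lemma 2.** *Under (6), along any sequence of edges,*
$$J(\{e\})=\mu_e^2\{1+o_P(1)\},\qquad T_e=\mu_e\{1+o_P(1)\}+O_P(1).$$

Thus $\mu_{e_h}^2=2r_h\log K$ gives strength $r$. Let $\Delta\ge1$ bound the number of directed paths of nonzero edges of $\mathcal E$ joining any two nodes.

**Corollary 2.** *Take any sequence of backgrounds satisfying (6), with $\Delta=K^{o(1)}$. Suppose that $N_I\ge K^{\nu_I+o(1)}$ and $\sum_{h\in I}r_h<\nu_I$ for some nonempty $I$. For every procedure with FDR at most $\psi$, there is a pathway of type $I$ with the following property. After its zero edges are switched on with $\mu_{e_h}^2=2r_h\log K$, it is reported with probability at most $\psi+o(1)$.*

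In this local sense, each inequality in (5) with $\kappa=0$ is necessary on every such graph.

## 7 Applications

### 7.1 The phase diagram for chains among dead ends

Many mediators may respond to the exposure without affecting the outcome, and many may do the reverse. Fix $\ell\ge2$, with $\ell=2$ in the composite family. Fix $r\in(0,\infty)^\ell$ and exponents with $0\le\kappa\le\min(\nu_S,\nu_Y)$ and $\max(\nu_S,\nu_Y)<1$.

Let $\Theta$ consist of the parameter values whose nonzero edges in $\mathcal E$ form the following directed chains, no two sharing a mediator:

- $s=\lceil K^\kappa\rceil$ active pathways of length $\ell$, with $\mu_{e_h}^2=2r_h\log K$;
- at most $K^{\nu_S}$ chains from $S$ to a mediator;
- at most $K^{\nu_Y}$ chains from a mediator to $Y$.

The incomplete chains have fewer than $\ell$ edges, each with $\mu_e^2\le2\max_hr_h\log K$. All locations are unknown. *Power* is the expected fraction of active pathways reported.

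**Theorem 5.** *Let $q=0$ and $K\log K=o(n)$. For each nonempty interval $I\subseteq\{1,\dots,\ell\}$, consider the inequality*
$$\sum_{h\in I}r_h>|I|-1+\nu_S\mathbf 1\{1\notin I\}+\nu_Y\mathbf 1\{\ell\notin I\}-\kappa.\tag{7}$$

1. *If all these inequalities hold, the FDR version at level $1/\log K$ has power tending to one uniformly over $\Theta$. If $\kappa=0$, so does the FWER version.*
2. *If one is strictly reversed, every procedure with FDR at most $\psi$ on $\Theta$ has worst-case power at most $\psi+o(1)$.*

The procedure is given none of $\ell$, $r$, $\kappa$, $\nu_S$ or $\nu_Y$. For the composite pathways of Kundu et al. (2026), with arbitrary coefficients between mediators, (7) reads
$$r_1>\nu_Y-\kappa,\qquad r_2>\nu_S-\kappa,\qquad r_1+r_2>1-\kappa.$$

### 7.2 Comparison with testing pathways separately

Take $\kappa=\nu_S=\nu_Y=0$. With a common edge strength, the boundary is $1-1/\ell$. By Proposition 1 and Lemma 2, Bonferroni correction over the $\binom K{\ell-1}$ pathways of length $\ell$ requires $\min_hr_h\ge\ell-1$. This holds for every choice of valid single-pathway tests.

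Since $\mu_e^2$ is proportional to $n$, that approach needs $\ell$ times the sample size, to first order. With unequal strengths the ratio is unbounded. Indeed, if all edges but one have $r_h>1$, then (7) allows the remaining edge any positive strength.

## 8 Concluding Remarks

The causal order lets one sample serve both for learning the null composition and for testing. Evidence can then be pooled along a pathway while every factor of its product is still tested.

Three limitations remain. The mediators are normal and fewer than the subjects. Sharpness is proved for continuous outcomes under (6), although validity and the oracle inequality need neither restriction. Finally, the logarithmic factors in (3) and (4) are not optimized and can outweigh the gain at moderate $K$; we report no numerical study. Theorems 1 and 2 hold for all ordered weights, so better practical weights require no new validity proof.

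# Supplementary Materials

## A Proof of Main Results

Let $\mathcal F_c=\sigma(X_0,\dots,X_c)$, and let $G_c$ be the Gram matrix of $(W,X_0,\dots,X_c)$. Let $\Pi_j$ project onto the span of $(W,X_0,\dots,X_{j-1})$. For $e=(i,j)$, let $\widetilde X_e$ be the residual of $X_i$ on the other regressors used for $e$. All design matrices have full column rank almost surely. We use the bound $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$.

### A.1 Proof of Lemma 1

**Case 1: $j\le K$, or (C) holds.** Given $\mathcal F_c$, the regression for $e$ is a normal linear model with coefficient $\theta_e$ on $X_i$. Its error variance is $\sigma_e^2=\sigma_j^2$, except for a composite outcome edge, where (2) gives $\sigma_e^2=\sigma_{K+1}^2+\sum_{k>i}\eta_k^2\sigma_k^2$. Put
$$Z_e=(\widehat\theta_e-\theta_e)\|\widetilde X_e\|/\sigma_e,\qquad Q_e=\mathrm{RSS}_e/\sigma_e^2.$$
Then $Z_e$ is standard normal and independent of $\mathcal F_c$, $Q_e\sim\chi^2_{d_e}$, and
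$$T_e=\bigl|\theta_e\|\widetilde X_e\|/\sigma_e+Z_e\bigr|\,(\chi_e/Q_e)^{1/2}.\tag{A.1}$$

**Case 2: (D) holds, $j=K+1$ and $\theta_e=0$.** We use the symmetry of the partial correlation test; see Shah and Bühlmann (2023). Here $i\ge1$. Let $X_-$ denote the regressors other than $X_i$. By (1), given $X_-$, the vector $X_i$ is spherical normal with mean in the span of $X_-$.

Moreover, $Y$ is independent of $X_i$ given $X_-$. In the elementary family this holds because $U$ is a function of $X_-$. In the composite family, (2) shows that $U$ is a function of $X_-$ and $\epsilon_{i+1},\dots,\epsilon_K$.

Consequently, given $(X_-,Y,X_-^\top X_i,\|\widetilde X_e\|)$, the direction of $\widetilde X_e$ is uniform in the $(d_e+1)$-dimensional orthogonal complement of $X_-$. Let $\varrho$ be its cosine with the residual of $Y$ on $X_-$. If that residual is zero, use instead a unit vector in the complement chosen from $X_-$ alone. Then $T^*=\sqrt{d_e}\,\varrho/(1-\varrho^2)^{1/2}$ has the $t_{d_e}$ law, is independent of $G_c$, and satisfies $|T_e^\circ|\le|T^*|$.

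Using auxiliary randomness, draw $(Z_e,Q_e)$ from the conditional law of an independent $\mathcal N(0,1)$ and $\chi^2_{d_e}$ pair, given that $Z_e/(Q_e/d_e)^{1/2}=T^*$. This pair has those marginal laws and is independent of $G_c$. Also $T_e\le|Z_e|(\chi_e/Q_e)^{1/2}$.

**The three assertions.** Let $\Omega$ be the event that $Q_e\ge\chi_e$ for all zero edges. A union bound gives its probability, and part 1 follows.

In both cases $Z_{(i,j)}$ is independent of $G_i$. The variables $Z_e$ of earlier edges on a pathway are functions of $G_i$, and so is $\mathcal T_i^-$. This proves part 2 by induction, and part 3 for $j=K+1$.

Finally, assume (C) and $j\le K$. Solving the structural equations gives
$$(X_j,\dots,X_{K+1})=(W,X_0,\dots,X_{j-1})C+E.$$
Here $C$ is nonrandom, and $E$ has independent, identically distributed centered normal rows and is independent of $\mathcal F_{j-1}$. Given $\mathcal F_{j-1}$, the matrices $\Pi_jE$ and $\Pi_j^\perp E$ are independent, as in classical multivariate regression (Anderson, 2003).

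The variable $Z_e$ is a function of $\mathcal F_{j-1}$ and $\Pi_jE$. Every regression entering $\mathcal T_j^+$ adjusts for $W,X_0,\dots,X_{j-1}$. Partialling them out shows that $\mathcal T_j^+$ is a function of $\Pi_j^\perp(X_j,\dots,X_{K+1})=\Pi_j^\perp E$. Hence $Z_e$ is standard normal given $(\mathcal F_{j-1},\mathcal T_j^+)$. ∎

### A.2 Proof of Theorem 1

For the FWER version, let the *loss* be the indicator of a false report, and let $f(x)=\mathbf 1\{x\le1\}$. For the FDR version, let the loss be the FDP, and let
$$f(x)=\max_{1\le k\le m}k^{-1}\mathbf 1\{x\le k/H\}.$$
In both cases $f$ is nonincreasing and $\int_0^\infty f=1$.

Every null pathway contains a zero edge. In the FDR version, different reported pathways use different edges. Hence, with $f(\infty)=0$,
$$\text{loss}\le\sum_{e=(i,j):\,\theta_e=0}f\{p_e/(\psi_0u_iv_j)\}.\tag{A.2}$$

Put $\phi(x,w)=f\{2\bar\Phi(x_+)/(\psi_0w)\}$, which is nondecreasing in both arguments. If $Z$ is centered normal with variance at most one, then $2\bar\Phi(|Z|)$ is stochastically at least uniform. Therefore
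$$E\phi(|Z|,w)\le\psi_0w.\tag{A.3}$$

On $\Omega$, the summand in (A.2) is at most $\phi(|Z_e|,u_iv_j)$. By Lemma 1 and (A.3), the expected loss is at most
$$P(\Omega^c)+\psi_0E\sum_{i,j}u_iv_j\le\psi.\qquad∎$$

### A.3 Proof of Theorem 2

On $\Omega$, the summand in (A.2) is now at most $\phi(|Z_e|-1,u_iv_j)$. For $j\le K$ we have $Z_e=\langle\widetilde X_e,\epsilon_j\rangle/\|\widetilde X_e\|$ and $\Pi_j^\perp\widetilde X_e=0$. Partialling out as in A.1 shows that $v_j$ is a function of $\Pi_j^\perp\epsilon_j,\dots,\Pi_j^\perp\epsilon_K$ and $\Pi_j^\perp Y$.

By (2), $U$ is a nonrandom vector plus $\sum_k\lambda_k\epsilon_k$, where $\lambda_k=\eta_k\sigma_k$. Put
$$\tau_j^2=\sum_{k=j}^K\lambda_k^2,\qquad\delta=\frac{\psi}{4n^2},\qquad\bar z^2=2\log(4m/\psi).$$
Let $j^*\le K+1$ be the first index with $\tau_j\le\delta\tau_1$. For $j<j^*$, put $\rho_j=\lambda_j/\tau_j$. Call such a node *heavy* if $|\rho_j|>1/\bar z$, and *light* otherwise. We divide the zero edges into four groups according to their endpoint $j$.

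**The outcome, $j=K+1$.** By Lemma 1 and (A.3), these edges contribute at most $\psi_0$ in expectation.

**Heavy nodes.** Suppose there are $h\ge1$ heavy nodes, the last being $j$. Since $\tau_{k+1}^2=(1-\rho_k^2)\tau_k^2$,
$$\delta^2<\tau_j^2/\tau_1^2\le\exp\{-(h-1)/\bar z^2\}.$$
Thus $h\le1+2\bar z^2\log(1/\delta)$. For each heavy node, use $v_j\le1$ and the independence of $Z_e$ from $\mathcal F_{j-1}$. Its incoming edges contribute at most $\psi_0E\sum_iu_i\le\psi_0$.

**Light nodes.** Put $\Xi_j=\sum_{k\ge j}\lambda_k\epsilon_k/\tau_j$, and define
$$Z_e'=\langle\widetilde X_e,\Xi_j\rangle/\|\widetilde X_e\|,\qquad Z_e''=Z_e-\rho_jZ_e'.$$
Condition on $(\mathcal F_{j-1},\zeta)$. Then $Z_e''\sim\mathcal N(0,1-\rho_j^2)$. It is uncorrelated with $\Xi_j$ and with every $\Pi_j^\perp\epsilon_k$, $k\ge j$. By joint normality, it is independent of them. Together with the conditioning variables, they determine $Y$ and hence $u_iv_j$. By (A.3), the sum of $\phi(|Z_e''|,u_iv_j)$ over this group has mean at most $\psi_0$.

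Each $Z_e'$ is standard normal. So, outside an event of probability at most $me^{-\bar z^2/2}=\psi/4$, all $|Z_e'|\le\bar z$. In that case $|Z_e|-1\le|Z_e''|$ throughout the group.

**Late nodes, $j^*\le j\le K$.** Put $U^*=U-\sum_{k\ge j^*}\lambda_k\epsilon_k$ and $Y^*=g(U^*,\zeta)$. Let $v^*$ be the backward weights computed with $Y^*$ in place of $Y$. For a late node, $Y^*$ is determined by $(\mathcal F_{j-1},\zeta)$. Hence $Z_e$ is independent of $u_iv_j^*$, and the sum of $\phi(|Z_e|,u_iv_j^*)$ over this group has mean at most $\psi_0$.

It remains to bound $P(Y\ne Y^*)$, which is zero if $\tau_1=0$. Otherwise, the coordinates of $U^*$ are normal with variance at least $(1-\delta^2)\tau_1^2$, so their densities are at most $1/\tau_1$. Also $U^*$ is independent of $(U-U^*,\zeta)$.

Given $\zeta$, each subject's response function has at most $n$ jumps. The response changes only if a jump lies between that subject's coordinates of $U^*$ and $U$, whose expected distance is at most $\tau_{j^*}$. Therefore
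$$P(Y\ne Y^*)\le n^2\tau_{j^*}/\tau_1\le\psi/4.$$

**Conclusion.** The three exceptional events, including $\Omega^c$, have total probability at most $3\psi/4$. By (3), the expected loss is at most
$$3\psi/4+\psi_0\{4+2\bar z^2\log(1/\delta)\}=\psi.\qquad∎$$

### A.4 Proof of Theorem 3

Put $x_h=\{2\log(1/t_h)\}^{1/2}$ and $a_h=\min(A,\lceil x_h\rceil)$. Let $C_h$ count the pathways of length $\ell$ with $T_{e_k}\ge a_k$ for all $k\ne h$.

Let $\Omega_1$ be the part of $\Omega$ on which $|Z_e|<A$ for all zero edges. Then $P(\Omega_1^c)\le\psi/(4m)+me^{-A^2/2}\le2/m$.

On $\Omega_1$, a zero edge with $T_e\ge a_k$ has $a_k\le|Z_e|<A$. Thus $a_k=\lceil x_k\rceil$ and $|Z_e|\ge x_k$. Part 2 of Lemma 1 gives
$$t_hE(C_h\mathbf 1_{\Omega_1})\le\sum_IN_I\,t_h\prod_{k\in I\setminus\{h\}}t_k\le V(t).$$
By Markov's inequality, with probability at least $1-2/m-\Lambda V(t)/s$,
$$t_hC_h\le\frac{s\psi_0}{|\mathcal A|^2H^3}\quad\text{for every }h.\tag{A.4}$$

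Take any pathway that passes $t$, and let $e=(i,j)$ be its $h$th edge. Under either outcome model, $p_e\le t_h$. Moreover,
$$i\in F:=F(a_1,\dots,a_{h-1}),\qquad j\in B:=B(a_{h+1},\dots,a_\ell).$$

Consider $i'\in F\cap[0,i]$ and $j'\in B\cap[j,K+1]$. Then $i'<j'$, and at least one of them is a mediator because $\ell\ge2$. In the composite family, $\ell=2$ and exactly one is a mediator. So $(i',j')\in\mathcal E$ in both families.

Joining this edge to paths that witness $i'\in F$ and $j'\in B$ gives a pathway counted by $C_h$. Different pairs give different pathways. Hence
$$|F\cap[0,i]|\,|B\cap[j,K+1]|\le C_h.$$
By (4), $u_iv_j\ge1/(|\mathcal A|^2H^2C_h)$. With (A.4), this gives $p_e\le s\psi_0u_iv_j/H$. ∎

### A.5 Proof of Corollary 1

Take $t_h=K^{-(r_h-2\delta)}$, with $\delta>0$ so small that the numbers $r_h-2\delta$ are positive and satisfy (5). Then $\Lambda V(t)/s\to0$.

Each of the $s$ pathways passes $t$ with probability tending to one, uniformly. By Markov's inequality, at least $s'=\lceil(1-\delta)s\rceil$ of them pass with probability tending to one. Theorem 3 applied with $s'$ gives $P(R\ge s')\to1$.

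The number of active reports is $R(1-\mathrm{FDP})$, whose mean is at least $s'\{P(R\ge s')-\psi\}$. Since $\delta$ is arbitrarily small, the first claim follows.

If $\kappa=0$, then $\Lambda V(t)\to0$. Apply Theorem 3 with $s=1$, and use $\widehat{\mathcal E}(1/H)\subseteq\widehat{\mathcal E}(1)$. ∎

### A.6 Proofs of Proposition 1 and Theorem 4

We truncate the likelihood ratio, as in converse theorems for channel coding (Verdú and Han, 1994). Let $P_z$ arise from a model $P_0$ by switching on a set $z$ of edges of one pathway. We claim that every event $\mathcal B$ satisfies
$$P_z(\mathcal B)\le N^{1-\delta/2}P_0(\mathcal B)+N^{-\delta^2/16}+P_z\{J(z)>2(1-\delta)\log N\}.\tag{A.5}$$

The edges of $z$ enter different equations. Under $P_z$, the log likelihood ratio is therefore $G+J(z)/2$, where
$$G=\sum_{e=(i,j)\in z}\theta_e\langle D_i,\epsilon_j\rangle/\sigma_j.$$
Successive conditioning gives $E_z\exp\{xG-x^2J(z)/2\}=1$ for all real $x$.

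Suppose $J(z)\le2(1-\delta)\log N$ and the likelihood ratio exceeds $N^{1-\delta/2}$. Then $G>(\delta/2)\log N$. With $x=\delta/4$, this implies $xG-x^2J(z)/2>(\delta^2/16)\log N$. By Markov's inequality, the latter event has probability at most $N^{-\delta^2/16}$. This proves (A.5).

Proposition 1 follows by taking $z=\{e\}$, letting $P_0$ have $\theta_e=0$, and letting $\mathcal B$ be the rejection event.

For Theorem 4, let $R$ be the number of reports and put $C=N^{\delta/4}$. If $N^*$ pathways are active, then
$$\mathbf 1\{R>Cs\}\le\mathrm{FDP}+N^*/(Cs).$$
So $P(R>Cs)\le\psi+\bar N/(Cs)$.

Now condition on the zero sets other than $z_k$, and let $P_0$ have only those switched on. Let $\mathcal B_z$ be the event that $R\le Cs$ and a pathway with background zero set $z$ is reported. Each pathway has one zero set, so $\sum_zP_0(\mathcal B_z)\le Cs$.

Average (A.5) over the conditional law of $z_k$. Its first term contributes at most
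$$N^{1-\delta/2}\,Cs/(Ns)=N^{-\delta/4}.$$
Averaging over the other zero sets and adding the bound on $P(R>Cs)$ completes the proof. ∎

### A.7 Proof of Lemma 2

In both families, $D_j=\sum_{(i,j)\in\mathcal E}\theta_{(i,j)}D_i+\sigma_j\epsilon_j$ for $1\le j\le K$. Let $\mathbf D$ have columns $D_j/(\sigma_j\sqrt n)$, $0\le j\le K$. Then
$$\mathbf D(I-\mathbf B)=\mathbf E,\qquad\mathbf E=(S/\|S\|,\epsilon_1/\sqrt n,\dots,\epsilon_K/\sqrt n),$$
where $\mathbf B$ has entries $\theta_{(i,j)}\sigma_i/\sigma_j$ on edges and zeros elsewhere. By (6), $\|\mathbf B\|_F^2\le\sum_e\mu_e^2/n\to0$.

The singular values of an $n\times K$ standard normal matrix lie within $\sqrt K+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). The inner products of the first column of $\mathbf E$ with the others have sum of squares distributed as $\chi_K^2/n$. Thus $\mathbf E^\top\mathbf E$, and hence $\mathbf D^\top\mathbf D$, differs from the identity by $o_P(1)$ in operator norm.

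The vector $\widetilde X_e$ is the residual of $D_i$ on the other vectors among $D_0,\dots,D_c$. For the composite family, this holds because the map from $M$ to $\widetilde M$ is unit triangular. The norm of a column of $\mathbf D$, and of its residual on any other columns, lies between the extreme singular values. Therefore $\|D_i\|$ and $\|\widetilde X_e\|$ both equal $\sigma_i\sqrt n\{1+o_P(1)\}$. This proves the assertion about $J$.

Next, $1\le\sigma_e^2/\sigma_j^2\le1+\sum_{e'}\mu_{e'}^2/n$, and $Q_e/d_e\to1$ in probability. We have $\chi_e\le d_e$, since a chi-square median is below the mean. The bound $P(\chi_d^2\le d-2\sqrt{dx})\le e^{-x}$ of Laurent and Massart (2000) then gives $\chi_e/d_e\to1$. The assertion about $T_e$ follows from (A.1). ∎

### A.8 Proof of Corollary 2

A pathway is determined by its zero set and at most $\ell+1$ connecting paths of nonzero edges. The pathways of type $I$ therefore have $N\ge N_I/\Delta^{\ell+1}\ge K^{\nu_I+o(1)}$ distinct zero sets. Choose one uniformly and switch it on with the stated strengths.

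An active pathway now uses some subset of these edges, joined by background paths. Hence $\bar N\le2^\ell\Delta^{\ell+1}=K^{o(1)}$. Condition (6) still holds, so Lemma 2 gives
$$J(z)=\{2+o_P(1)\}\sum_{h\in I}r_h\log K.$$

Apply Theorem 4 with $s=1$ and a small fixed $\delta$. The average reporting probability is at most $\psi+o(1)$, so the same bound holds for some zero set. ∎

### A.9 Proof of Theorem 5

Every parameter in $\Theta$ has $O(K)$ nonzero edges in $\mathcal E$. Thus (6) holds along every sequence of parameters in $\Theta$, and Lemma 2 shows that the active pathways have strength $r$.

**Part 1.** We have $N_\emptyset=s$. Let a nonempty $I$ consist of $k$ maximal intervals. A pathway of type $I$ is determined by its maximal stretches of nonzero edges and by the $|I|-k$ mediators lying between two zero edges.

A stretch starting at $S$ has $O(K^{\nu_S})$ possibilities, and one ending at $Y$ has $O(K^{\nu_Y})$. Each of the $k-1$ interior stretches has $O(K^{\max(\nu_S,\nu_Y)})$. So we may take
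$$\nu_I=|I|-k+\nu_S\mathbf 1\{1\notin I\}+\nu_Y\mathbf 1\{\ell\notin I\}+(k-1)\max(\nu_S,\nu_Y).$$
Summing (7) over the $k$ intervals gives
$$\sum_{h\in I}r_h>\nu_I-\kappa+(k-1)\{\min(\nu_S,\nu_Y)-\kappa\}\ge\nu_I-\kappa.$$
Corollary 1 with $\psi=1/\log K$ applies along every sequence in $\Theta$. This proves the uniform claim.

**Part 2.** Suppose (7) is strictly reversed for $I=\{h_1,\dots,h_2\}$, and let $\nu>0$ be its right side.

Form $\ell-1$ consecutive layers of $\lfloor K/(\ell-1)\rfloor$ mediators. Let layer $0$ be $\{S\}$ and layer $\ell$ be $\{Y\}$. Whenever an edge from layer $h-1$ to layer $h$ is nonzero, give it $\mu_e^2=2r_h\log K$.

The nonzero background edges are as follows.

- If $h_1>1$, there are $s+\lfloor K^{\nu_S}\rfloor$ chains from $S$ through successive layers to layer $h_1-1$.
- If $h_2<\ell$, there are $s+\lfloor K^{\nu_Y}\rfloor$ chains from layer $h_2$ through successive layers to $Y$.

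No two chains share a mediator. This is possible for large $K$ because all exponents are below one.

A *bridge* is a path through layers $h_1-1,\dots,h_2$. It starts at the end of an initial chain, or at $S$ if $h_1=1$. It ends at the start of a final chain, or at $Y$ if $h_2=\ell$. Each bridge is the zero set of a background pathway.

Choose uniformly an ordered list of $s$ bridges with no mediator in common, and switch them on. The resulting parameter lies in $\Theta$, and $\bar N=s$. Given the other bridges, each is uniform over
$$K^{|I|-1+\nu_S\mathbf 1\{1\notin I\}+\nu_Y\mathbf 1\{\ell\notin I\}+o(1)}$$
possibilities. Theorem 4 therefore applies with $N=K^{\nu+o(1)}$.

By Lemma 2, $J(z_k)=\{2+o_P(1)\}\sum_{h\in I}r_h\log K$. For a small fixed $\delta$, this is below $2(1-\delta)\log N$ with probability tending to one. The average power is thus at most $\psi+o(1)$, and so is the worst-case power. ∎
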